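# CONVERGENT SCHEDULES FOR ASYNCHRONOUS PROJECTION ALGORITHMS AT SPECTRAL RADIUS ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed parallel projection algorithm for systems of extended variational inequalities whose matrix of Lipschitz constants is irreducible and has spectral radius one. The processors follow a prescribed totally asynchronous schedule, with independent relaxation parameters and with delays that may be unbounded and out of order. We prove that in $\mathbb R^d$ a schedule converges for every solvable nonlinear system, from all starting times and data, if and only if it does so for the linear systems built from $d\times d$ orthogonal matrices. For cocoercive network inequalities in $\mathbb R^d$, the test reduces to scalar consensus. Unless the network is a single cycle, the test becomes strictly stronger in each successive dimension. For periodic schedules, a graph folding condition is necessary and sufficient for weak convergence in all Hilbert spaces. Without periodicity, the linear tests do not imply weak convergence in infinite dimensions, even with delays at most two.

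**Keywords:** system of variational inequalities, parallel projection method, asynchronous iteration, nonexpansive mapping, consensus, graph folding.

**2020 AMS Subject Classification:** 47H09, 47J26, 65Y05, 90C33.

## 1. Introduction

Projection methods turn a system of variational inequalities into a system of fixed point equations. Verma [17] treated two coupled inequalities in this way, and Shang et al. [13] and Cho and Qin [5] treated three. Thakur and Varghese [15] introduced an extended system with trivariate operators. They solved it on three processors, each with its own relaxation sequence. Their hypotheses force the matrix of Lipschitz constants to have spectral radius less than one. In that range, the theory of Chazan and Miranker [4] and Baudet [1] shows that the timing of the processors does not affect convergence; see also [3].

At spectral radius one the timing matters. This is the natural case for operators that are cocoercive but not strongly monotone. For one processor without delays, the classical condition is $\sum\alpha_n(1-\alpha_n)=\infty$; see Reich [12]. For several processors, Lubachevsky and Mitra [10] treated nonnegative matrices, and Tseng et al. [16] treated mappings that are nonexpansive in the maximum norm. Both assume bounded delays and regular updates. Pott [11] and Fang and Antsaklis [8] treated paracontractions under a confluence condition on the schedule. Wu et al. [18] assume strong convexity under total asynchrony, because even the consensus iteration may then diverge. These results give sufficient conditions on the schedule.

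Here we ask exactly which schedules work for all solvable systems with a given irreducible Lipschitz matrix of spectral radius one. We obtain four results.

1. In finite dimensions, and for relatively compact orbits in Hilbert space, divergence of a nonlinear system implies divergence of an orthogonal linear one (Theorem 5). No regularity is required beyond total asynchrony. For cocoercive network inequalities in the same setting, failure of consensus is the only obstruction (Corollary 6).
2. On every network other than a cycle, and for every $d$, some periodic schedule solves all solvable systems in $\mathbb R^d$ but fails in $\mathbb R^{d+1}$ (Corollary 7).
3. A periodic schedule gives weak convergence in all Hilbert spaces exactly when its dependency graph folds onto the network (Theorem 9).
4. If both compactness and periodicity are dropped, the linear tests no longer suffice (Theorem 11).

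The proofs borrow several ideas. The fixed point property of asymptotic centers is due to Edelstein [7]. Dafermos and Slemrod [6] showed that an autonomous contraction semigroup acts isometrically on its limit sets. Our iteration is not autonomous, and the main step is to bound its deviation from a linear iteration by the energy it dissipates. Folding is due to Stallings [14]. Our counterexample uses a weakly null orbit that slows down, an idea that goes back to Genel and Lindenstrauss [9].

## 2. Preliminaries

Let $H$ be a real Hilbert space and let $K_1,\dots,K_m\subset H$ be nonempty, closed and convex. Given $T_i,h_i:H^m\to H$, $g_i:H\to H$ and $\rho_i>0$, we seek $x\in H^m$ with $g_i(x_i)\in K_i$ and

$$\langle \rho_iT_i(x)+g_i(x_i)-h_i(x),\,z-g_i(x_i)\rangle\ge0\qquad(z\in K_i,\ 1\le i\le m).\tag{1}$$

By the characterization of the metric projection, (1) is equivalent to $x=F(x)$, where

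$$F_i(x)=x_i-g_i(x_i)+P_{K_i}[h_i(x)-\rho_iT_i(x)].$$

We assume that

$$\|F_i(x)-F_i(y)\|\le\sum_j a_{ij}\|x_j-y_j\|,\tag{2}$$

where $A=(a_{ij})$ is nonnegative and irreducible with spectral radius one. After dividing each variable by the corresponding entry of a Perron vector, we may suppose that $A$ is **stochastic**.

We fix such an $A$. Its *network* has an edge $ij$ whenever $a_{ij}>0$, loops included. A *system* is any $F:H^m\to H^m$ satisfying (2), and its *solutions* are its fixed points.

**Special cases.**

(a) For $m=3$, $K_i=K$ and $h_i$ depending only on $x_{i+1}$, we obtain the projection form of the problem in [15]. Composing each $F_i$ with a nonexpansive mapping, as in [15, Section 5], preserves (2).

(b) Let $T_i:H\to H$ be $\phi_i$-cocoercive, that is, $\langle T_iu-T_iv,u-v\rangle\ge\phi_i\|T_iu-T_iv\|^2$, and let $0<\rho_i<2\phi_i$. A *cocoercive network system* is

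$$F_i(x)=P_{K_i}(I-\rho_iT_i)\Big(\sum_ja_{ij}x_j\Big).\tag{3}$$

This includes projected consensus and decentralized projected gradient iterations.

(c) An *orthogonal system* in $\mathbb R^d$ is

$$L_i(z)=\sum_ja_{ij}U_{ij}z_j,\qquad U_{ij}\in O(d).\tag{4}$$

We recall a standard fact.

**Lemma 1.** *A nonempty compact set $\Omega\subset H$ lies in a unique closed ball of least radius. Its center is the barycenter of a Borel probability measure carried by the points of $\Omega$ on the boundary sphere.*

Indeed, if the center were outside the closed convex hull of those points, a small move toward that hull would reduce the radius.

## 3. Algorithm

**Definition 2.** A *schedule* consists of numbers $\alpha_{i,n}\in[0,1]$ and integers $\tau_{ij}(n)\le n$ such that

$$\sum_n\alpha_{i,n}=\infty,\qquad \tau_{ij}(n)\to\infty\qquad\text{for all }i,j.$$

These two conditions are what we mean by total asynchrony.

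**Algorithm 1.** *Processor $i$ computes*

$$x_i^{n+1}=(1-\alpha_{i,n})x_i^n+\alpha_{i,n}F_i\big(x_1^{\tau_{i1}(n)},\dots,x_m^{\tau_{im}(n)}\big).\tag{5}$$

The choice $\tau_{ij}(n)=n$ gives the parallel algorithms of [15]. Taking $\alpha_{i,n}\in\{0,1\}$ gives the asynchronous iterations of [1]. With $H=K_i=\mathbb R$ and $T_i=0$ in (3), we get the following.

**Algorithm 2 (consensus).** *Processor $i$ computes*

$$w_i^{n+1}=(1-\alpha_{i,n})w_i^n+\alpha_{i,n}\sum_ja_{ij}w_j^{\tau_{ij}(n)}.\tag{6}$$

**Definition 3.** An *orbit* is a sequence $(x^n)_{n\ge0}$ satisfying (5) for all sufficiently large $n$. Thus the computation may start at any time, with arbitrary stored values. A schedule satisfies

- $(\mathrm L_d)$ if every orbit of every orthogonal system in $\mathbb R^d$ converges;
- $(\mathrm C)$ if every orbit of (6) converges.

Clearly $(\mathrm L_{d+1})\Rightarrow(\mathrm L_d)\Rightarrow(\mathrm C)$. We use two elementary facts.

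**Lemma 4.** *(i) Suppose that for $n\ge N\ge N_0$ we have $\tau_{ij}(n)\ge N_0$, and (6) holds with $\le$. Then $w_i^n\le\max\{w_j^k:1\le j\le m,\ N_0\le k\le N\}$ for all $n\ge N_0$.*

*(ii) If $t_n\ge0$ and $t_{n+1}\le(1-\alpha_{i,n})t_n+\alpha_{i,n}\varepsilon_n$ with $\varepsilon_n\to0$, then $t_n\to0$.*

Part (i) follows by induction, and part (ii) is [15, Lemma 3]. By (2), part (i) applies to the distance between two orbits. In particular, every orbit of a solvable system is bounded.

## 4. Main results

**Theorem 5.** *Fix an irreducible stochastic matrix $A$ and a schedule.*

*(i) Let $H=\mathbb R^d$. Every orbit of every solvable system converges to a solution if and only if $(\mathrm L_d)$ holds.*

*(ii) Let $H$ be any real Hilbert space. If $(\mathrm L_d)$ holds for all $d$, then every relatively compact orbit of every system converges strongly to a solution.*

*Proof.* Orthogonal systems have the solution $0$, which gives necessity in (i). For the remaining assertions, let $(x^n)$ be a relatively compact orbit of a system $F$.

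**Step 1: the centers of the limit sets form a solution.** Let $\Omega_i$ be the compact set of cluster points of $(x_i^n)$. Let $p_i$ and $r_i$ be the center and radius of its smallest enclosing ball. Put $\Omega=\prod_j\Omega_j$.

The distance from the value of $F_i$ in (5) to the compact set $F_i(\Omega)$ tends to zero. Distance to a convex set is a convex function, so Lemma 4(ii) gives

$$\Omega_i\subset\overline{\operatorname{conv}}\,F_i(\Omega).\tag{7}$$

By (2), $F_i(\Omega)$ lies in the ball with center $F_i(p)$ and radius $\sum_ja_{ij}r_j$. Hence $r_i\le\sum_ja_{ij}r_j$. Irreducibility forces all the $r_i$ to equal one number $r$. Uniqueness of the smallest ball then gives $F_i(p)=p_i$.

Translate so that $p=0$. It remains to prove that $r=0$.

**Step 2: an estimate in terms of dissipated energy.** Put

$$S_i=\{s\in\Omega_i:\|s\|=r\},\qquad Z_i=\{y\in\Omega:F_i(y)\in S_i\}.$$

If $s\in S_i$, then by (7) the maximum of $\langle\cdot,s\rangle$ on $F_i(\Omega)$ is at least $r^2$. Since $F_i(\Omega)$ lies in the ball of radius $r$, it contains $s$. Thus $F_i$ maps $Z_i$ onto $S_i$. Also, for $y\in Z_i$ we have $r\le\sum_ja_{ij}\|y_j\|$, so $y_j\in S_j$ for every edge $ij$.

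For $x\in H^m$ and $y\in Z_i$, define

$$\ell_i(x)=\sum_ja_{ij}\|x_j\|^2-\|F_i(x)\|^2,$$

$$e_i(x,y)=\langle F_i(x),F_i(y)\rangle-\sum_ja_{ij}\langle x_j,y_j\rangle.$$

By (2) and convexity of the square,

$$\|F_i(x)-F_i(y)\|^2\le\Big(\sum_ja_{ij}\|x_j-y_j\|\Big)^2\le\sum_ja_{ij}\|x_j-y_j\|^2.\tag{8}$$

The same inequality with $0$ in place of $y$ shows that $\ell_i\ge0$. Moreover $\ell_i=0$ on $Z_i$. Expanding the two ends of (8) gives

$$e_i(x,y)\ge-\tfrac12\ell_i(x).\tag{9}$$

Call a Borel probability measure on $S_i$ *centered* if its barycenter is $0$. Such measures exist by Lemma 1. Let $\nu$ be one. Since $F_i:Z_i\to S_i$ is a continuous surjection of compact metric spaces, $\nu$ is the image of a probability measure $\hat\nu$ on $Z_i$. Integrating (9) against $\hat\nu$ in both variables yields

$$-\sum_ja_{ij}\Big\|\int y_j\,d\hat\nu(y)\Big\|^2\ge0.$$

Therefore

$$\int y_j\,d\hat\nu(y)=0\quad\text{for every edge }ij.\tag{10}$$

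It follows that $e_i(x,\cdot)$ has $\hat\nu$-mean zero for **every** $x\in H^m$. Its positive and negative parts have equal integrals, so (9) gives

$$\int|e_i(x,y)|\,d\hat\nu(y)\le\ell_i(x).\tag{11}$$

**Step 3: construction of a linear system.** Let $Z_i^0$ be the closure of the union of the supports of all these measures $\hat\nu$. Then $B_i=F_i(Z_i^0)$ is the closure of the union of the supports of the centered measures on $S_i$.

By (11) and continuity, $e_i(x,y)=0$ for $x,y\in Z_i^0$. Equality therefore holds throughout (8), which means that

$$\|x_j-y_j\|=\|F_i(x)-F_i(y)\|\quad\text{for every edge }ij.$$

Hence the formula

$$\varphi_{ij}(F_i(y))=y_j\qquad(y\in Z_i^0)\tag{12}$$

defines an isometry on $B_i$. By (10), it takes centered measures on $S_i$ to centered measures on $S_j$. Thus $\varphi_{ij}(B_i)\subset B_j$.

Every edge lies on a closed directed path, and an isometry of a compact metric space into itself is onto. Consequently $\varphi_{ij}(B_i)=B_j$. Since $\varphi_{ij}$ also preserves norms, it extends to a linear isometry of $E_i=\overline{\operatorname{span}}\,B_i$ onto $E_j$. Set

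$$U_{ij}=\varphi_{ij}^{-1},\qquad L_i(z)=\sum_ja_{ij}U_{ij}z_j\qquad(z_j\in E_j).$$

We claim that every orbit of $L$ converges. Identify each $E_i$ with $E_1$ by a composition of the maps $\varphi$. In case (i) we have $\dim E_1\le d$, and $(\mathrm L_d)$ applies.

In case (ii), the $U_{ij}$ belong to the group of orthogonal operators on $E_1$ that preserve $B_1$. By the Arzelà–Ascoli theorem, this group is compact in the strong operator topology. By the Peter–Weyl theorem, $E_1$ is an orthogonal sum of finite-dimensional invariant subspaces. Orbits in a finite sum of these subspaces converge by hypothesis. A general orbit is determined by finitely many vectors, so by Lemma 4(i) it is a uniform limit of such orbits. This proves the claim.

**Step 4: comparison of the two iterations.** Let $\Pi_i$ be the orthogonal projection onto $E_i$, and write $\Pi x=(\Pi_jx_j)_j$. On $E_i$ define

$$|z|_i=\sup_{\nu\text{ centered on }S_i}\int|\langle z,s\rangle|\,d\nu(s).$$

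This is a norm, since $|z|_i=0$ implies $z\perp B_i$, and it satisfies $|z|_i\le r\|z\|$. As $\varphi_{ij}$ preserves centered measures, $|U_{ij}z|_i\le|z|_j$.

For $y\in Z_i^0$, (12) gives $e_i(x,y)=\langle\Pi_iF_i(x)-L_i(\Pi x),F_i(y)\rangle$. Thus (11) becomes

$$|\Pi_iF_i(x)-L_i(\Pi x)|_i+\|F_i(x)\|^2\le\sum_ja_{ij}\|x_j\|^2\qquad(x\in H^m).\tag{13}$$

Fix $\varepsilon>0$. Choose $N_0$ so that $\|x_i^n\|^2\le r^2+\varepsilon$ for all $i$ and all $n\ge N_0$. Choose $N\ge N_0$ so that, for $n\ge N$, (5) holds and all $\tau_{ij}(n)\ge N_0$. Put $z^n=\Pi x^n$ for $n\le N$, and continue $(z^n)$ as an orbit of $L$.

By (13) and convexity, the numbers

$$w_i^n=|\Pi_ix_i^n-z_i^n|_i+\|x_i^n\|^2$$

satisfy (6) with $\le$ for $n\ge N$. Lemma 4(i) gives $w_i^n\le r^2+\varepsilon$ for all $n\ge N_0$.

Let $z^\infty=\lim z^n$. Each $s\in B_i$ is a cluster point of $(x_i^n)$ of norm $r$, so $|s-z_i^\infty|_i\le\varepsilon$. Hence $B_i$ has $|\cdot|_i$-diameter at most $2\varepsilon$. As $\varepsilon$ is arbitrary, $B_i$ is a single point. This point has norm $r$ and carries a centered measure. Therefore $r=0$. □

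For cocoercive operators, only one linear system can arise in Step 3.

**Corollary 6.** *Let $H=\mathbb R^d$. Every orbit of every solvable cocoercive network system (3) converges to a solution if and only if the schedule satisfies $(\mathrm C)$. In any Hilbert space, $(\mathrm C)$ implies that every relatively compact orbit of (3) converges strongly to a solution.*

*Proof.* For necessity, take $K_i=H$ and $T_i=0$.

For sufficiency, note that both $P_{K_i}$ and $I-\rho_iT_i$ are nonexpansive, and each preserves the distance between two points only if it preserves their difference. Their composition has the same property.

Follow the proof of Theorem 5, with $p$ translated to $0$. For $y\in Z_i$, the equality $\|F_i(y)\|=r$ forces $\|\sum_ja_{ij}y_j\|=r$ and $F_i(y)=\sum_ja_{ij}y_j$. By strict convexity, $y_j=F_i(y)$ for every edge $ij$. Thus all the $E_i$ coincide and every $U_{ij}$ is the identity. The claim in Step 3 now follows from $(\mathrm C)$, applied in an orthonormal basis. Step 4 is unchanged. □

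In finite dimensions, every convergence theorem for (6) therefore transfers to (3), with no need for strong monotonicity or a potential. For general systems, the dimension in Theorem 5 plays a real role.

**Corollary 7.** *(i) If the network is a single cycle, then $(\mathrm L_2)$ implies $(\mathrm L_d)$ for every $d$.*

*(ii) Otherwise, for every $d\ge1$ there is a periodic schedule under which all orbits of all solvable systems in $\mathbb R^d$ converge, while some orbit of an orthogonal system in $\mathbb R^{d+1}$ diverges.*

*Proof.* (i) Orthogonal changes of the variables make all but one of the $U_{ij}$ equal to $I$. The remaining matrix splits into blocks of size at most two.

(ii) The network has at least $m+1$ edges. Choose a spanning tree, ignoring orientation. At least two edges lie outside it. Put $D=d+2$. Assign a permutation $\sigma_{ij}$ of $\{1,\dots,D\}$ to each edge, using generators of the symmetric group on two edges outside the tree and the identity elsewhere.

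Divide time into rounds of $D$ slots, each slot consisting of two steps. Let $z^k_{i,s}$ be the value of processor $i$ at the end of slot $s$ in round $k$. In that slot, processor $i$ first reads the values $z^{k-1}_{j,\sigma_{ij}s}$ and uses $\alpha=1$. It then reads $z^{k-2}_{j,\sigma_{ij}s}$ and uses $\alpha=\frac12$. For an orthogonal system this gives

$$z^k=\tfrac12M(z^{k-1}+z^{k-2}),\qquad (Mz)_{i,s}=\sum_ja_{ij}U_{ij}z_{j,\sigma_{ij}s}.$$

If $c$ is the stationary distribution of $A$, then $M$ is nonexpansive for the norm $(\sum_{i,s}c_i\|z_{i,s}\|^2)^{1/2}$. All solutions of the recursion are therefore bounded. A characteristic root $\mu$ of modulus one must satisfy $|1+\mu|\ge2$, so $\mu=1$. Hence $z^k$ converges to some $z=Mz$, and so do the intermediate values $Mz^{k-1}$.

Since $M$ preserves the norm of $z$, strict convexity gives $z_{i,s}=U_{ij}z_{j,\sigma_{ij}s}$ on every edge. The tree edges show that $\|z_{i,s}-z_{i,t}\|$ is independent of $i$. The two generators show that it is the same for all $s\ne t$. But $\mathbb R^d$ contains no $d+2$ distinct equidistant points. So $z_{i,s}$ is independent of $s$, and the orbit converges. Thus $(\mathrm L_d)$ holds, and Theorem 5 applies.

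In $\mathbb R^{d+1}$, take a regular simplex $v_1,\dots,v_D$ centered at $0$, and define $U_{ij}$ by $U_{ij}v_{\sigma_{ij}s}=v_s$. Then $z^k_{i,s}=v_s$ gives a divergent orbit. □

## 5. Algorithms in general Hilbert spaces

We first consider *periodic* schedules: for some $q\ge1$,

$$\alpha_{i,n+q}=\alpha_{i,n},\qquad \tau_{ij}(n+q)=\tau_{ij}(n)+q.$$

Extend such a schedule to $n\in\mathbb Z$. A *vertex of type $i$* is a pair $v=(i,n+1)$. We write

$$x_v=x_i^{n+1},\quad \alpha_v=\alpha_{i,n},\quad v_0=(i,n),\quad v_j=(j,\tau_{ij}(n)),$$

and we call $v$ *active* if $\alpha_v>0$. Let $\theta$ be the shift of time by $q$.

Consider the Markov chain that moves from $v$ to $v_0$ with probability $1-\alpha_v$, and to $v_j$ with probability $\alpha_va_{ij}$. Let $Q$ be its transition operator, and call its possible moves *arrows*. Modulo $\theta$, the chain is finite. Let $R$ be the set of vertices that are recurrent modulo $\theta$. No arrow leaves $R$.

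**Definition 8.** Let $\sim$ be the smallest equivalence relation on $R$ with the following properties.

(F1) If $\alpha_v<1$, then $v\sim v_0$.

(F2) If $u,v$ are active of type $i$ and $a_{ij}>0$, then $u\sim v$ if and only if $u_j\sim v_j$.

The schedule *folds* if any two vertices of $R$ of the same type are equivalent.

The relation exists because these rules are preserved under intersection and are satisfied by equality of type. Rule (F2) is Stallings' folding [14]. The condition involves only the network, the delays, and whether each $\alpha_{i,n}$ is $0$, $1$ or in between.

**Theorem 9.** *For an irreducible stochastic matrix $A$ and a periodic schedule, the following are equivalent.*

*(a) The schedule folds.*

*(b) In every real Hilbert space, every orbit of every solvable system converges weakly to a solution.*

*(c) In every dimension, every orbit of (4) converges whenever the $U_{ij}$ are permutation matrices.*

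*Proof.* Clearly (b) implies (c).

**(c) implies (a).** Let $\Sigma_i$ be the set of classes of type $i$. By (F1), every class contains an active vertex. By (F2), the rule $[v]\mapsto[v_j]$ for active $v$ defines an injection $\sigma_{ij}:\Sigma_i\to\Sigma_j$ for each edge. These maps commute with $\theta$, which has finitely many orbits on each $\Sigma_i$.

Suppose that some $\Sigma_i$ has at least two elements. Then so does the finite set $\Sigma_i/\theta^k$ for some $k$. Indeed, take $k=1$ if there are several $\theta$-orbits. If there is only one, take $k=|\Sigma_i|$ when it is finite and $k=2$ when it is infinite.

The induced maps $\Sigma_i/\theta^k\to\Sigma_j/\theta^k$ are still injective, so by irreducibility they are bijective. Let $U_{ij}$ be the permutation matrices of their inverses. For $v\in R$, let $x_v$ be the basis vector indexed by the class of $v$ modulo $\theta^k$. These values satisfy the recursion on $R$, and they extend to an orbit by using the recursion off $R$. Every class modulo $\theta^k$ occurs at arbitrarily late times, so this orbit diverges.

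**(a) implies (b).** Let $x$ be an orbit, and translate a solution to $0$. The relation "same type and same connected component of $R$" satisfies (F1) and (F2), and every component contains all types. Hence $R$ is connected when orientation is ignored. Let $\pi$ be a stationary distribution of the finite chain that is positive exactly on $R/\theta$, and extend it periodically.

*Step 1: distances converge.* Let $x'$ be another orbit and put $\delta_v=\|x_v-x'_v\|$. Then $\delta$ is bounded, and $\delta\le Q\delta$ at late times. Since $\pi$ is invariant and arrows have bounded length, the sums

$$\sum_v\pi(v)\big(Q(\delta^2)-\delta^2\big)_v$$

over late time intervals telescope to bounded boundary terms. The summands are nonnegative, so $Q(\delta^2)-\delta^2\to0$ on $R$ as time tends to infinity. Because $\delta^2\le(Q\delta)^2\le Q(\delta^2)$, it follows that $\delta_v-\delta_w\to0$ along arrows $v\to w$ in $R$.

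Take a moving time window of fixed length, greater than $q$ and than every arrow. The maximum of $\delta$ over the vertices of $R$ in this window is eventually nonincreasing. Its oscillation there tends to zero, by connectedness and periodicity. Thus $\delta_v$ has a limit as time tends to infinity in $R$.

Now take $x'=0$, and write $y_v=F_i(x_{v_1},\dots,x_{v_m})$. Then

$$\big(Q(\delta^2)-\delta^2\big)_v\ge\alpha_v(1-\alpha_v)\|x_{v_0}-y_v\|^2.$$

Therefore, on $R$,

$$x_v-x_{v_0}\to0\ \text{ where }\alpha_v<1,\qquad x_v-y_v\to0\ \text{ where }\alpha_v>0.\tag{14}$$

*Step 2: stationary limits obey the folding rules.* Let LIM be a positive linear extension of the limit to bounded sequences. Suppose that the kernel

$$\operatorname{LIM}_k\langle x_{\theta^ku},x_{\theta^kv}\rangle\qquad(u,v\in R)$$

is $\theta$-invariant. It is positive semidefinite, so it is the Gram kernel of vectors $z_v$ in a Hilbert space, and $z_{\theta v}=Wz_v$ for an orthogonal operator $W$.

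By Step 1, all the $z_v$ have the same norm, and $z_v=z_{v_0}$ when $\alpha_v<1$. For active $u,v$ of type $i$, (2), (14) and Minkowski's inequality give

$$\|z_u-z_v\|\le\sum_ja_{ij}\|z_{u_j}-z_{v_j}\|.\tag{15}$$

Consequently,

$$\begin{aligned}\Delta(u,v)&:=\langle z_u,z_v\rangle-\sum_ja_{ij}\langle z_{u_j},z_{v_j}\rangle\\&=\tfrac12\Big(\sum_ja_{ij}\|z_{u_j}-z_{v_j}\|^2-\|z_u-z_v\|^2\Big)\ge0.\end{aligned}$$

We show that $\Delta=0$. Let $R_i$ be a set of representatives, modulo $\theta$, of the active vertices of type $i$ in $R$. With $\omega_v=\pi(v)\alpha_v$, put

$$c_i=\sum_{v\in R_i}\omega_v,\qquad \zeta_i=\frac1{c_i}\sum_{v\in R_i}\omega_vz_v,\qquad \zeta_{ij}=\frac1{c_i}\sum_{v\in R_i}\omega_vz_{v_j}.$$

Apply stationarity of $\pi$ first to the indicator of type $j$. Then apply it to that indicator times $z_v$, which is $\theta$-invariant modulo the range of $I-W$. We obtain vectors $b_j$ such that

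$$\sum_ic_ia_{ij}=c_j,\qquad \sum_ic_ia_{ij}\zeta_{ij}=c_j\big(\zeta_j+(I-W)b_j\big).$$

Let $G_N=\sum_{k=0}^{N-1}W^k$. By Jensen's inequality,

$$\begin{aligned}
\sum_i\frac1{c_i}&\sum_{u,v\in R_i}\omega_u\omega_v\sum_{k,l=0}^{N-1}\Delta(\theta^ku,\theta^lv)\\
&=\sum_ic_i\|G_N\zeta_i\|^2-\sum_{i,j}c_ia_{ij}\|G_N\zeta_{ij}\|^2\\
&\le\sum_jc_j\Big(\|G_N\zeta_j\|^2-\|G_N\zeta_j+(I-W^N)b_j\|^2\Big)\\
&\le-2\sum_jc_j\langle G_N\zeta_j,(I-W^N)b_j\rangle.
\end{aligned}$$

The last expression is $o(N)$. Indeed, by the mean ergodic theorem $G_N\zeta_j/N$ tends to a fixed vector of $W$, which is orthogonal to the bounded vectors $(I-W^N)b_j$.

On the left, each nonnegative number $\Delta(u,\theta^lv)$ with $|l|<N$ occurs $N-|l|$ times. Hence all of them vanish. Together with (15), this gives $\|z_u-z_v\|=\|z_{u_j}-z_{v_j}\|$ on every edge $ij$.

The relation "same type and $z_u=z_v$" thus satisfies (F1) and (F2). By (a), $z_v$ depends only on the type of $v$.

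*Step 3: the residual vanishes.* First let LIM be a Banach limit, so that the invariance required in Step 2 holds. Then $\operatorname{LIM}_k\|x_{\theta^{k+1}v}-x_{\theta^kv}\|^2=0$. This sequence converges, by Step 1 applied to the shifted orbit. So it tends to zero.

Consequently, the invariance also holds when LIM is the limit along any free ultrafilter. Step 2 now gives

$$x_{\theta^ku}-x_{\theta^kv}\to0\qquad(u,v\in R\text{ of the same type}).$$

Choose an active vertex $v(i)\in R$ of each type, and put $\xi_i^k=x_{\theta^kv(i)}$. Then $\xi^{k+1}-\xi^k\to0$, and $\xi^k-F(\xi^k)\to0$ by (14).

*Step 4: weak convergence.* The map $F$ is nonexpansive for the Hilbert norm $(\sum_ic_i\|x_i\|^2)^{1/2}$. By the demiclosedness principle [2], all weak cluster points of $(\xi^k)$ are solutions. By Step 1, the distance from $\xi^k$ to each solution converges. These two properties give weak convergence of $\xi^k$ to a solution, by Opial's lemma [2].

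Finally, for an arbitrary vertex $v$ of type $i$, let $f(v)=\limsup_k\|x_{\theta^kv}-\xi_i^k\|$. By Step 3, $f$ is $\theta$-invariant, vanishes on $R$, and satisfies $f\le Qf$. The finite chain reaches $R$ almost surely, so $f\le Q^nf\to0$. Thus the whole orbit has the same weak limit. □

**Example 10.** Let $m=3$ and $a_{ij}>0$ for all $i\ne j$. Update one variable at a time, without relaxation or delay.

The order $1,2,3$ does not fold. Distinct updates of a processor always read distinct versions of each variable, so (F2) identifies nothing new.

The order $1,2,1,3$ does fold. Denote the updates in period $k$ by $u_k,v_k,u'_k,w_k$. Since $u_k$ and $u'_k$ both read $w_{k-1}$, we get $u_k\sim u'_k$, and then $v_{k-1}\sim v_k$. Since $u'_k$ and $u_{k+1}$ both read $v_k$, we get $u'_k\sim u_{k+1}$, and then $w_{k-1}\sim w_k$. On such a network, one repeated update therefore ensures weak convergence for every solvable system in every Hilbert space.

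We finish by showing that compactness and periodicity cannot both be dropped.

**Theorem 11.** *Let $m=1$. There is a schedule with $\alpha_n\in\{\frac12,1\}$ and $n-\tau(n)\le2$ that satisfies $(\mathrm L_d)$ for all $d$, but under which a solvable cocoercive system (3) in a separable Hilbert space has an orbit that does not converge weakly.*

*Proof.* **The mapping.** Let $H=L^2(\mathbb R)\oplus\mathbb Re$, with $\|e\|=1$. Let $\chi(s)\in L^2(\mathbb R)$ be the translates of a Gaussian, normalized so that $\langle\chi(s),\chi(s')\rangle=\exp(-(s-s')^2/2)$. Put $u(t)=\chi(\log t)$ for $t>0$. Then

$$\|\dot u(t)\|\le C/t,\qquad \|\ddot u(t)\|\le C/t^2,\qquad \langle u,\dot u\rangle=0.$$

Differentiating $\|u(t+h)-u(t'+h)\|^2$ at $h=0$ gives

$$\langle u(t)-u(t'),\dot u(t)-\dot u(t')\rangle<0\qquad(t\ne t').$$

Completing the square shows that

$$\langle\chi(a),\dot u(t)\rangle=\exp(\tfrac12-a)\,\langle\chi(a-1)-\chi'(a-1),u(t)\rangle.$$

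Hence, for $y=\frac12(u(2)+u(3))$, there is $w\in L^2(\mathbb R)$ with $\langle w,u(t)\rangle=-\langle y,\dot u(t)\rangle$ for all $t$. Gaussian decay gives $M=\sup_t|\langle w,\dot u(t)\rangle|<\infty$. Also

$$\langle w,y\rangle=\tfrac14\langle u(2)-u(3),\dot u(2)-\dot u(3)\rangle=:-\kappa<0.$$

Put $b=w+e$, and choose $\eta\in(0,1]$ with $\eta(2\|b\|^2+M)\le\kappa/2$. For $0\le h\le\eta$, the segment $v(h)=y+hb$ satisfies

$$\begin{aligned}\langle v(h),b\rangle&\le0,\\ \langle v(h)-u(t),b-\dot u(t)\rangle&=-\kappa+h\|b\|^2-h\langle w,\dot u(t)\rangle\le0.\end{aligned}\tag{16}$$

Let $V_\lambda$ be translation by $\log\lambda$ on $L^2(\mathbb R)$, with $V_\lambda e=e$. Then $V_\lambda u(t)=u(\lambda t)$. Define

$$v_\lambda(h)=V_\lambda v(h/\lambda),\qquad 0\le h\le\eta\lambda.$$

By scaling, the inequalities in (16) also hold for $v_\lambda$ and its velocity $V_\lambda b/\lambda$.

Choose an integer $\Lambda\ge5$ such that $|\langle V_\mu y,w\rangle|\le\kappa/2$ whenever $\mu\ge\Lambda$ or $\mu\le1/\Lambda$. For distinct powers $\lambda,\lambda'$ of $\Lambda$,

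$$\langle v_\lambda(h)-v_{\lambda'}(h'),\dot v_\lambda\rangle\le\lambda^{-1}\big(-\kappa+2\eta\|b\|^2+\kappa/2\big)\le0,$$

and the same holds with the two curves exchanged.

Consider all position–velocity pairs $(z,\dot z)$ on $u$ and on these segments, together with $(0,0)$. We have shown that any two of them satisfy $\langle z-z',\dot z-\dot z'\rangle\le0$. Thus $z-\dot z\mapsto z+\dot z$ is well defined and nonexpansive. By Kirszbraun's theorem [2], it extends to a nonexpansive map $N:H\to H$.

Put $F=\frac12(I+N)$. Then $F(0)=0$ and $I-F$ is $1$-cocoercive, so $F$ is a solvable system of the form (3). Since $F(z-\dot z)=z$, we have

$$\|F(u(t))-u(t+1)\|\le C/t^2,\qquad F(v_\lambda(h))=v_\lambda(h+1)\quad(h+1\le\eta\lambda).\tag{17}$$

**The schedule.** There is one stage for each $\lambda=\Lambda^k$, $k\ge k_0$. A stage interleaves two sequences, called *fast* and *slow*, both starting from the current value. Each step applies $F$ to the latest member of its own sequence, with $\alpha=1$ unless stated otherwise.

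1. Perform the pattern (fast, fast, slow) $\lambda$ times, using $\alpha=\frac12$ in the very last step.
2. Perform the pattern (fast, slow) $\lfloor\eta\lambda\rfloor$ times.
3. Perform fast steps until the stage contains $(\Lambda-1)\lambda$ of them, using $\alpha=\frac12$ in the last one.

All delays are at most two.

For an orthogonal matrix $U$, a stage multiplies its starting value by a power of $U$ times $\frac12(I+U)$. The starting values therefore converge to a fixed vector of $U$. Every value within a stage is a convex combination of powers of $U$ applied to its starting value, so it is no farther from that fixed vector. Hence $(\mathrm L_d)$ holds for all $d$.

Now run the schedule on $F$, starting from $u(\Lambda^{k_0})$. By (17), in stage $\lambda$ the fast sequence follows $u(\lambda),u(\lambda+1),\dots,u(\Lambda\lambda)$. The slow sequence follows $u$ until the end of part 1. There the averaging step takes it near

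$$\tfrac12\big(u(3\lambda)+u(2\lambda)\big)=v_\lambda(0),$$

after which it follows $v_\lambda$.

Neither $F$ nor averaging increases existing errors. A step at parameter $t$ on $u$ adds at most $C/t^2$, and the last step of a stage adds $O(1/\lambda)$. All errors are therefore $O(\Lambda^{-k_0})$. Choose $k_0$ so that they are below $\eta/4$.

Then $\langle x^n,e\rangle\le\eta/4$ at every fast step. At the end of part 2, however,

$$\langle x^n,e\rangle\ge\lfloor\eta\lambda\rfloor/\lambda-\eta/4,$$

which tends to $3\eta/4$. So the orbit does not converge weakly. □

## 6. Conclusion

For an irreducible Lipschitz matrix of spectral radius one, the totally asynchronous schedules that solve all solvable nonlinear systems in $\mathbb R^d$ are exactly those that solve the orthogonal linear ones. The test reduces to scalar consensus for cocoercive network systems. For periodic schedules, passing it in every dimension is equivalent to a folding condition, which gives weak convergence in every Hilbert space. For general schedules in infinite dimensions the linear tests are insufficient, and we have not found an exact criterion there. The results are qualitative and give no rate of convergence.
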